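\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1.}}

\begin{document}

\title{Closed-loop mean-variance and variance hedging equilibria with a random interest rate: complete markets, factor markets and two counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
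\maketitle

\begin{abstract}
We study closed-loop equilibria for mean-variance portfolio selection and variance hedging in Brownian markets with nondegenerate volatility and bounded random coefficients, the interest rate included. Strategies are mean-square stable affine feedbacks, and the equilibrium inequality is required at almost every time. In complete markets we prove existence and uniqueness without Malliavin regularity. In incomplete markets we prove existence and uniqueness, on any horizon and without smallness conditions, when the coefficients are Borel functions of a uniformly elliptic diffusion with Lipschitz dynamics. They may also depend, uniformly continuously, on finitely many past values of that diffusion, and the conclusion survives uniformly small adapted perturbations. Some restriction is necessary: we construct an incomplete market with at least three equilibria, and another with none.
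\end{abstract}

\section{Introduction}

Conditional variances do not obey the tower rule, so a plan that is mean-variance optimal today is usually abandoned tomorrow. One therefore looks for equilibrium strategies, from which no short deviation is profitable. Open-loop equilibria were studied in \cite{HJZ12,HJZ17} and, with a random interest rate, in \cite{WW,Wopen}. Closed-loop equilibria go back to \cite{BC10,BMZ} for portfolio selection and to \cite{BC12} for variance hedging. Their uniqueness for deterministic coefficients was proved in \cite{HLW}, and general characterizations by backward stochastic PDEs are given in \cite{WZ}. Incomplete markets are well understood when the interest rate is constant or the criterion is applied to discounted wealth \cite{BC10,Cz,LPT}. The equilibrium then does not depend on wealth.

With a random interest rate it does. Wang \cite{W} constructed a closed-loop equilibrium for both problems in a market with one stock and one Brownian motion, assuming that the interest rate and the market price of risk have bounded Malliavin derivatives. Uniqueness was left open there. The construction uses the fact that, in a complete market, the second moment of the equilibrium growth factor can be taken to be the square of its first moment. This is no longer possible when interest rate risk cannot be hedged, and one faces a fully coupled system of quadratic backward stochastic differential equations (BSDEs). Such systems may have no solution \cite{FR} or several \cite{SW}.

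We allow any number of stocks and Brownian motions, with bounded coefficients and nondegenerate volatility. Our results are as follows.

(1) Equilibria correspond one-to-one to the solutions of a quadratic system of two BSDEs followed by a linear system of two BSDEs (Theorem \ref{T1}).

(2) Every complete market has exactly one equilibrium, with no Malliavin condition. Existence holds whenever the zero-coupon bond is attainable (Theorem \ref{T2}). Claims need only be square integrable.

(3) There is exactly one equilibrium in incomplete markets driven by a uniformly elliptic diffusion factor and finitely many of its past values, as specified in (H2). The horizon, the correlations and the size of the coefficients are arbitrary. The same holds in all uniformly nearby markets, Markovian or not (Theorems \ref{T3} and \ref{T4}).

(4) Boundedness alone gives neither uniqueness nor existence in incomplete markets. With one stock and two Brownian motions, a three-valued interest rate can produce three equilibria, and another bounded rate produces none (Theorems \ref{T5}, \ref{T6} and \ref{T7}).

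Two conventions differ from \cite{W}. First, uniqueness and non-existence refer to the mean-square stable feedbacks of Definition \ref{D1}. This class contains the equilibrium found in \cite{W}, but it is more restrictive than the class formally allowed there. Second, the equilibrium inequality is required for almost every time. Without regularity this cannot be avoided (Remark \ref{Rae}). We obtain it at every time under the assumptions of \cite{W}, in Lipschitz factor markets, and in the example with three equilibria.

Several tools are borrowed. The decoupling of the adjoint equation follows \cite{W}, and varying the initial wealth to obtain necessary conditions follows \cite{Wopen}. The local theory is that of \cite{Te,Fr,DT,JZ}. Oscillation estimates obtained one component at a time are known for Markovian systems with Bensoussan--Frehse structure \cite{XZ}, and we use the BMO version of this idea from \cite{J}. That two geodesics give two martingales with the same terminal value is classical (see \cite{Ke}), and \cite{SW} concatenates one-dimensional solutions for a different quadratic system. The new ingredients are the a priori bounds of Lemma \ref{L1} and the two counterexamples.

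Section 2 fixes the notation and the model. Section 3 first treats an auxiliary control problem, and then the mean-variance and hedging problems. Section 4 lists what remains open.

\section{Preliminary notations and model formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\cF_t)$. Conditional expectation and variance given $\cF_t$ are written $\E_t$ and $\Var_t$. All processes are progressively measurable. The spaces $\cS^2$ and $\cS^\infty$ consist of continuous processes whose supremum is in $L^2$ and $L^\infty$. The spaces $\cH^2$ and $\cL^{2,1}$ are defined by $\E\int_0^T|Z|^2ds<\infty$ and $\E(\int_0^T|l|ds)^2<\infty$. For $I=[t,t']$ and $\cF_{t'}$-measurable $\xi$, put
\[
\|Z\|_I^2:=\sup_{s\in I}\Big\|\E_s\int_s^{t'}|Z|^2du\Big\|_\infty,\qquad
[\xi]_I^2:=\sup_{s\in I}\big\|\E_s|\xi-\E_s\xi|^2\big\|_\infty .
\]
We write $Z\in\bmo$ if $\|Z\|_{[0,T]}<\infty$, and $\cE(Z)$ for the stochastic exponential of $\int Z\cdot dW$. The letter $K$ denotes constants that may change from line to line. We use the following standard facts \cite{Ka,DT}.

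\begin{itemize}
\item[(B1)] $\E_s(\int_s^{t'}|Z|^2du)^j\le j!\,\|Z\|_I^{2j}$ and $\E_s|\xi-\E_s\xi|^p\le K_p[\xi]_I^p$ for $s\in I$.
\item[(B2)] If $\ell\in\bmo$, then $\cE(\ell)$ is a martingale. For some $p>1$ it satisfies the reverse H\"older inequality $R_p$, namely $\E_\tau[\cE(\ell)_T^p]\le K\cE(\ell)_\tau^p$ for all stopping times $\tau$. The bmo norms under $\PP$ and $\cE(\ell)_T\PP$ are equivalent. These constants depend only on a bound for the norm of $\ell$. If $R_2$ holds, then $R_p$ holds for some $p>2$.
\item[(B3)] On $I$, $\|\kappa Y\|_{\cH^2}\le K\|\kappa\|_I\|Y\|_{\cS^2}$ and $\|\kappa Z\|_{\cL^{2,1}}\le K\|\kappa\|_I\|Z\|_{\cH^2}$, with $K$ universal.
\end{itemize}

The market has a bank account with rate $r$ and $d_0\le d$ stocks with excess returns $\beta\in\R^{d_0}$ and volatility $\sigma\in\R^{d_0\times d}$. The following is assumed throughout.

\medskip
(H0) The processes $r,\beta,\sigma$ are bounded, and $\sigma\sigma^\top$ is uniformly positive definite.
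\medskip

Let $\theta:=\sigma^\top(\sigma\sigma^\top)^{-1}\beta$, let $\Pi:=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma$ be the projection on the traded directions, and put $z^\perp:=z-\Pi z$. The market is complete if $d_0=d$. We describe the amounts $\pi$ held in the stocks by $u=\sigma^\top\pi$. For $l\in\cL^{2,1}$, $h\in\cH^2$ and a constant $\gamma\ge0$, consider
\begin{equation}\label{state}
\begin{gathered}
dX=(rX+\theta\cdot u+l)ds+(u+h)\cdot dW,\qquad X(0)=x,\\
J(u;t):=\Var_tX(T)-\gamma\E_tX(T).
\end{gathered}
\end{equation}
Mean-variance portfolio selection is the case $l=h=0$. In variance hedging the cost is $\Var_t[\xi-X(T)]$, where $X$ is the wealth and $\xi\in L^2(\cF_T)$ is a claim. As in \cite{W}, this has the form \eqref{state} for the state $X-\E_\cdot\xi$, with $\gamma=0$, $l=r\E_\cdot\xi$ and $d\E_s\xi=-h\cdot dW$.

For a process $\Theta$, let $\Phi>0$ solve $d\Phi=\Phi[(r+\Theta\cdot\theta)ds+\Theta\cdot dW]$ with initial value $1$.

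\begin{definition}\label{D1}
A pair $(\Theta,\varphi)\in\bmo\times\cH^2$ with values in the range of $\Pi$ is \emph{admissible} if it is mean-square stable, that is, $\E_t\Phi(T)^2\le K\Phi(t)^2$ for all $t$.
\end{definition}

Given $t$, $\eps>0$ and a bounded $\cF_t$-measurable $v\in\R^{d_0}$, put
\[
u:=\Theta X+\varphi,\qquad u^{v,\eps}:=\Theta X^{v,\eps}+\varphi+\sigma^\top v1_{[t,t+\eps]},
\]
where $X$ and $X^{v,\eps}$ are the corresponding states. Both controls belong to $\cH^2$ by Lemma \ref{L2}.

\begin{definition}\label{D2}
An admissible pair is a \emph{closed-loop equilibrium operator}, or simply an \emph{equilibrium}, if for every $x$, almost every $t$ and every such $v$,
\begin{equation}\label{eq}
\liminf_{\eps\downarrow0}\frac{J(u^{v,\eps};t)-J(u;t)}{\eps}\ge0\quad\text{a.s.}
\end{equation}
along every sequence $\eps\downarrow0$. It is an \emph{everywhere equilibrium} if this holds for every $t\in[0,T)$.
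\end{definition}

\section{Equilibrium strategies in mean-variance problems and variance hedging problems}

\subsection{An auxiliary time inconsistent control problem}

The first system has unknowns $Y=(y,k)$ and $Z=(a,b)$:
\begin{equation}\label{R}
\left\{\begin{aligned}
dy&=-f_1ds+a\cdot dW,& f_1&:=r+\Theta\cdot(\theta+a)+\tfrac12|a|^2,\\
dk&=-f_2ds+b\cdot dW,& f_2&:=2r+2\Theta\cdot(\theta+b)+|\Theta|^2+\tfrac12|b|^2 .
\end{aligned}\right.
\end{equation}
Here $m:=e^y$, $q:=e^k$, $n:=m/q$, $\rho:=\min\{1,m^2/q\}$, $\alpha:=\theta+\Pi a$, and
\begin{equation}\label{Theta}
\Theta:=\rho\alpha-\theta-\Pi b .
\end{equation}
Solutions are always taken in $\cS^\infty\times\bmo$, with $Y(T)=0$ unless another terminal value is specified. The second system is linear:
\begin{equation}\label{L}
\left\{\begin{aligned}
d\chi&=\big[r\chi-l+(\theta-b^\perp)\cdot(\eta+h)-\rho n|\alpha|^2\lambda\big]ds+\eta\cdot dW,&\chi(T)&=0,\\
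d\lambda&=-\big[\rho(1-\rho)|\alpha|^2\lambda+m(a-b)^\perp\cdot(\eta+h)\big]ds+\zeta\cdot dW,&\lambda(T)&=\gamma/2 .
\end{aligned}\right.
\end{equation}
Its solutions are taken with $\chi,\lambda\in\cS^2$ and $\eta,\zeta\in\cH^2$. Each of them defines
\begin{equation}\label{phi}
\varphi:=\Theta\chi-\Pi(\eta+h)+n\lambda\alpha .
\end{equation}

\begin{theorem}\label{T1}
Under (H0), formulas \eqref{Theta} and \eqref{phi} give a bijection from the solutions of \eqref{R} and \eqref{L} onto the equilibria. For an equilibrium, \eqref{eq} holds at every $t$ such that
\begin{equation}\label{point}
\limsup_{\eps\downarrow0}\frac1\eps\,\E_t\int_t^{t+\eps}|\alpha|^2ds<\infty\quad\text{a.s.}
\end{equation}
\end{theorem}

We need two lemmas. The first contains the a priori bounds on which all later existence and uniqueness arguments rest.

\begin{lemma}\label{L1}
Let $(Y,Z)$ solve \eqref{R} on $I=[t,t']$, with a terminal value satisfying $m(t')^2\le q(t')$. Then $m\Phi$ and $q\Phi^2$ are martingales, $\rho=m^2/q$, and
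\begin{equation}\label{nrho}
\begin{aligned}
dn&=n\big[r+(\theta-b^\perp)\cdot(a-b)-\rho(1-\rho)|\alpha|^2\big]ds+n(a-b)\cdot dW,\\
d\rho&=\rho\big[(1-\rho)^2|\alpha|^2+|(a-b)^\perp|^2\big]ds+\rho(2a-b)\cdot dW .
\end{aligned}
\end{equation}
Moreover $\|Y\|_{\cS^\infty}+\|Z\|_I\le K$, where $K$ depends only on $T$ and on bounds for $r$, $\theta$ and $Y(t')$.
\end{lemma}

\begin{proof}
Up to their initial values, $m\Phi$ and $q\Phi^2$ equal $\cE(a+\Theta)$ and $\cE(b+2\Theta)$. They are martingales by (B2), and Jensen's inequality gives $m^2\le q$. Substituting \eqref{Theta}, we find
\begin{align}
f_2&=2r-|\theta|^2+\rho^2|\alpha|^2+b\cdot\big(\tfrac12b-\Pi b-2\theta\big),\label{f2}\\
f_2-f_1&=r-\rho(1-\rho)|\alpha|^2+(b-a)\cdot\big(\tfrac12(a+b)-\Pi b-\theta\big).\label{f21}
\end{align}
Also $f_2-2f_1+\frac12|b-2a|^2=|\Theta+b-a|^2$ and $\Theta+b-a=-(1-\rho)\alpha+(b-a)^\perp$. It\^o's formula now gives \eqref{nrho}.

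The last term of \eqref{f2} is removed by a change of measure as in (B2), and what remains is bounded below. Hence $k\ge-K$. In the same way \eqref{f21} gives $k-y\le K$. Together with $2y\le k$, these inequalities yield $y\le K$, $k\le2K$ and $y\ge-2K$.

By \eqref{f2}, the drift of the bounded process $q^{-2}$ is
\[
q^{-2}(2f_2+2|b|^2)\ge q^{-2}\big(\tfrac12|b|^2+2\rho^2|\alpha|^2-K\big).
\]
This bounds $\|b\|_I$ and $\|\alpha\|_I$, hence $\|\Theta\|_I$. Finally, $f_1\ge\frac14|a|^2-K(1+|\Theta|^2)$ bounds $\|a\|_I$.
\end{proof}

\begin{lemma}\label{L2}
Let $(\Theta,\varphi)$ be admissible.

(i) The logarithms of $m:=\E_\cdot\Phi(T)/\Phi$ and $q:=\E_\cdot\Phi(T)^2/\Phi^2$ are bounded. They satisfy the equations \eqref{R}, with the given $\Theta$, for some $a,b\in\bmo$.

(ii) Let $dX=[(r+\Theta\cdot\theta)X+l']ds+(\Theta X+h')\cdot dW$ and $X(0)=x$. Then
\[
\|X\|_{\cS^2}\le K(|x|+\|l'\|_{\cL^{2,1}}+\|h'\|_{\cH^2}).
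\]
For $\xi\in L^2(\cF_T)$, the process $P:=\E_\cdot[\Phi(T)\xi]/\Phi$ is in $\cS^2$, its diffusion coefficient $\Lambda$ is in $\cH^2$, and
\begin{equation}\label{dual}
\E_t[\xi X(T)]=P(t)X(t)+\E_t\int_t^T(Pl'+\Lambda\cdot h')ds .
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $m^2\le q\le K$ and $\log m(t)\ge\E_t\log(\Phi(T)/\Phi(t))\ge-K$. Define $a,b$ by $m\Phi=m(0)\cE(a+\Theta)$ and $q\Phi^2=q(0)\cE(b+2\Theta)$. It\^o's formula gives \eqref{R}. Since $f_1+f_2\ge\frac14|Z|^2-K(1+|\Theta|^2)$, localization shows that $Z\in\bmo$.

(ii) By (i), $\cE(a+\Theta)$ satisfies $R_2$, hence $R_p$ for some $p>2$. Let $p'<2$ be the conjugate exponent. For a stopping time $\tau$ and $\xi\in L^2(\cF_\tau)$, define $P$ on $[0,\tau]$ with $\tau$ in place of $T$. Then $|P(s)|\le K(\E_s|\xi|^{p'})^{1/p'}$, so Doob's inequality gives $\|P\|_{\cS^2}\le K\|\xi\|_2$. Furthermore
\[
dP=-[(r+\Theta\cdot\theta)P+\Theta\cdot\Lambda]ds+\Lambda\cdot dW .
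\]
It\^o's formula for $P^2$ and (B3) give $\|\Lambda\|_{\cH^2}\le K\|\xi\|_2$. The drift of $PX$ is $Pl'+\Lambda\cdot h'$.

Choose $\tau$ so that $X$ is bounded on $[0,\tau]$, and take $\xi=X(\tau)$. Taking expectations in $PX$ bounds $\|X(\tau)\|_2$ by the asserted right side. On $[0,\tau]$ the pair $(X,U)$, with $U=\Theta X+h'$, solves the Lipschitz BSDE $dX=(rX+\theta\cdot U+l'-\theta\cdot h')ds+U\cdot dW$. The standard estimate for it gives the $\cS^2$ bound on $[0,\tau]$. Letting $\tau\uparrow T$ proves the bound, and \eqref{dual} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1.} We expand the cost around an admissible pair. Take $m,q,a,b$ from Lemma \ref{L2}, let $(P,\Lambda)$ correspond to $\xi=X(T)$, and put $M:=\E_\cdot X(T)$. Define $\chi$, $\lambda$ and $\widehat X:=X+\chi$ by
\begin{equation}\label{dec}
P=q\widehat X,\qquad M+\gamma/2=m\widehat X+\lambda .
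\end{equation}
Changing $x$ adds a multiple of $\Phi$ to $X$, so $\chi$ and $\lambda$ do not depend on $x$. They are It\^o processes in $\cS^2$ with the terminal values in \eqref{L}. Their diffusion coefficients $\eta,\zeta$ lie in $\cH^2$ by (B3), and $\Lambda=q(\widehat Xb+u+h+\eta)$. Consequently
\[
H:=\theta P+\Pi\Lambda-(M+\gamma/2)m\alpha=q(G_1\widehat X+G_2)\in\cH^2,
\]
where $G_1:=\Theta+\theta+\Pi b-\rho\alpha$ and $G_2:=\varphi-\Theta\chi+\Pi(\eta+h)-n\lambda\alpha$.

The difference $X^1:=X^{v,\eps}-X$ is covered by Lemma \ref{L2}(ii), with $h'=\sigma^\top v1_{[t,t+\eps]}$ and $l'=\theta\cdot h'$. Multiplying $v$ by indicators of sets in $\cF_t$, we get $\E_t|X^1(T)|^2\le K\eps|v|^2$. The cost changes by
\[
\Var_tX^1(T)+2\E_t\big[(X(T)-M(t)-\gamma/2)X^1(T)\big].
\]
Applying \eqref{dual} to $\xi=X(T)$ and to $\xi=1$, we obtain
\begin{equation}\label{exp}
J(u^{v,\eps};t)-J(u;t)=\Var_tX^1(T)+2v\cdot\E_t\int_t^{t+\eps}\sigma\big[H+(M-M(t))m\alpha\big]ds .
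\end{equation}

\step2 We show that the pair is an equilibrium if and only if $G_1=G_2=0$. By the Hardy--Littlewood inequality, for almost every $t$ the variable $\sup_\eps\eps^{-1}\int_t^{t+\eps}(|H|+|\alpha|)ds$ is square integrable. Also, almost every $t$ is a.s.\ a Lebesgue point of $\sigma H$. Since $M\in\cS^2$, conditional dominated convergence shows that at such $t$ the last term of \eqref{exp}, divided by $\eps$, tends to $2v\cdot\sigma(t)H(t)$.

Thus $H=0$ implies \eqref{eq}. Conversely, \eqref{eq} implies $K|v|^2+2v\cdot\sigma(t)H(t)\ge0$ for all rational $v$. Hence $\sigma H=0$, and $H=\Pi H=0$. Comparing $x=0$ with $x=1$, we see that $H=0$ for all $x$ exactly when $G_1=G_2=0$.

If $H=0$, the last term of \eqref{exp}, divided by $\eps$, is bounded in absolute value by
\[
K|v|\big(\E_t|M(t+\eps)-M(t)|^2\big)^{1/2}\Big(\frac1\eps\E_t\int_t^{t+\eps}|\alpha|^2ds\Big)^{1/2}.
\]
This proves the assertion about \eqref{point}.

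\step3 We identify the equations. Suppose \eqref{R}, \eqref{Theta} and \eqref{phi} hold, where $\chi,\lambda$ are any It\^o processes with diffusion coefficients $\eta,\zeta$. Write
\[
d\widehat X=[(r+\Theta\cdot\theta)\widehat X+g_0]ds+(\Theta\widehat X+g)\cdot dW .
\]
Then $g=n\lambda\alpha+(\eta+h)^\perp$, and the drift of $\chi$ is $g_0+r\chi-l+\theta\cdot(\eta+h-g)$. The drifts of $\Phi q\widehat X$ and $m\widehat X$ are
\[
\Phi q[g_0+(b+\Theta)\cdot g]\qquad\text{and}\qquad m[g_0+a\cdot g].
\]
We have $\Theta+\theta+\Pi b=\rho\alpha$ and $\Pi(a-b)-\Theta=(1-\rho)\alpha$. It follows that $\Phi q\widehat X$ and $m\widehat X+\lambda$ are both local martingales exactly when the differential equations \eqref{L} hold.

For an equilibrium they are martingales by \eqref{dec}, so \eqref{R} and \eqref{L} are satisfied. Conversely, a solution of these systems defines an admissible pair, by Lemma \ref{L1} and (B3). The two local martingales then have integrable suprema, so \eqref{dec} holds. The solution therefore consists of the processes that Step 1 attaches to this pair. Hence it is determined by the pair, and the pair is an equilibrium by Step 2.
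\end{proof}

Let $(B,\Sigma)$ solve $dB=(rB+\theta\cdot\Sigma)ds+\Sigma\cdot dW$ with $B(T)=1$. Then $B$ is bounded above and away from zero, and $\Sigma\in\bmo$. The next condition says that the zero-coupon bond is attainable. It holds in every complete market.

\medskip
(H1) $\Sigma^\perp=0$.

\begin{theorem}\label{T2}
Suppose (H0) and (H1) hold. Then
\[
\Theta=\Sigma/B,\qquad\varphi=\Theta\chi-\Pi(\eta+h)+\tfrac\gamma2B(\theta-\Theta)
\]
is an equilibrium, where
\[
d\chi=\big[r\chi-l+\theta\cdot(\eta+h)-\tfrac\gamma2B|\theta-\Theta|^2\big]ds+\eta\cdot dW,\qquad\chi(T)=0 .
\]
If the market is complete, it is the only equilibrium.
\end{theorem}

\begin{proof}
By It\^o's formula, $y=-\log B$, $k=2y$, $a=-\Sigma/B$, $b=2a$ solve \eqref{R}, with $\rho=1$ and $\Theta=-a$. In \eqref{L} we then have $\lambda\equiv\gamma/2$. The remaining equation is the displayed Lipschitz BSDE, whose free term is in $\cL^{2,1}$. So \eqref{L} has exactly one solution.

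Now let the market be complete, take any solution of \eqref{R}, and put
\begin{equation}\label{A}
A(t):=\int_0^t\rho(1-\rho)|\alpha|^2ds .
\end{equation}
By \eqref{nrho},
\[
e^{A(T)}=n(0)\,\cE(a-b)_T\exp\int_0^T[r+\theta\cdot(a-b)]ds .
\]
The last factor has all moments by (B1), so $\E e^{A(T)}<\infty$ by (B2). Again by \eqref{nrho}, $e^A(1-\rho)$ is a local martingale. It is dominated by $e^{A(T)}$ and vanishes at $T$. Hence $\rho\equiv1$. Then $n$ solves the equation of $B$, so $m=1/B$ and $q=m^2$. Theorem \ref{T1} completes the proof.
\end{proof}

\begin{remark}
For $d=d_0=1$, the pair $(\Theta/\sigma,\varphi/\sigma)$ is the operator of \cite{W}. Under the Malliavin hypothesis of that paper, \cite[Theorem 3.2]{W} gives $\sup_{s\ge t}\E_t|a(s)|^2<\infty$. Then \eqref{point} holds at every $t$, and the equilibrium is an everywhere equilibrium.
\end{remark}

\begin{remark}\label{Rae}
Exceptional times do occur. Take $d=\sigma=1$, $\beta=l=h=0$, $\gamma>0$ and $T=2$. Put $G(t):=\int_0^ts^{-2/5}dW$. On $[0,1]$ let $B$ be $\exp(-G-\frac12\langle G\rangle)$, stopped at its exit time $\tau$ from $(\frac12,2)$, and let $r:=-1_{(1,2]}\log B(1)$. For the unique equilibrium we have $\alpha(s)=s^{-2/5}1_{\{s<\tau\}}$ and $dM=\frac\gamma2\alpha\,dW$ on $[0,1]$. Since $\PP(\tau\le s)$ decays faster than any power of $s$, a Gaussian computation gives
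\[
\E[(M(s)-M(0))m(s)\alpha(s)]\sim\tfrac{5\gamma}2s^{-1/5},\qquad s\downarrow0 .
\]
By \eqref{exp}, the quotient in \eqref{eq} tends to $-\infty$ for $t=0$ and $v=-1$. So this complete market has no everywhere equilibrium.
\end{remark}

We turn to markets in which the bond need not be attainable. Call a market \emph{regular} if \eqref{R} has a solution with $\sup_{|I|\le\eps}\|Z\|_I\to0$ as $\eps\to0$. Every market with deterministic $r$ is regular, with $Z=0$. Theorem \ref{T4} gives a much larger class.

\begin{theorem}\label{T3}
Let $(r^0,\theta^0,\Pi^0)$ be a regular market. There is $\delta>0$ with the following property. In every market satisfying (H0) and
\[
|r-r^0|+|\theta-\theta^0|+|\Pi-\Pi^0|\le\delta,
\]
systems \eqref{R} and \eqref{L} have exactly one solution. Thus each $(\gamma,l,h)$ has exactly one equilibrium.
\end{theorem}

\begin{lemma}\label{L3}
There is $\eps_0>0$, depending only on bounds for $r$ and $\theta$, such that the following hold on $I=[t,t']$.

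(i) If $\eps\le\eps_0$, $|I|\le\eps^2$, and $\xi$ is bounded with $[\xi]_I\le\eps$, then \eqref{R} has a solution on $I$ with $Y(t')=\xi$ and $\|Z\|_I\le2\eps$. It is the limit of the Picard iteration.

(ii) Suppose $|I|\le\eps_0^2$. Two solutions with $\|Z\|_I,\|Z'\|_I\le2\eps_0$, in markets at uniform distance at most $\delta$, satisfy
\[
\|Y-Y'\|_{\cS^\infty}+\|Z-Z'\|_I\le K\big(\|Y(t')-Y'(t')\|_\infty+\delta\big).
\]

(iii) Suppose $|g(U,V)-g(U',V')|\le\kappa^2|U-U'|+\kappa|V-V'|$ with $\|\kappa\|_I\le\eps_0$, and $g(0,0)\in\cL^{2,1}$. The BSDE on $I$ with generator $g$ and terminal value $\xi\in L^2$ has a unique solution in $\cS^2\times\cH^2$. Its norm is at most $K(\|\xi\|_2+\|g(0,0)\|_{\cL^{2,1}})$.
\end{lemma}

\begin{proof}
The generator $f=(f_1,f_2)$ satisfies $|f|\le K(1+|Z|^2)$ and
\[
|f(Y,Z)-f'(Y',Z')|\le K(1+|Z|+|Z'|)|Z-Z'|+K(1+|Z|^2+|Z'|^2)(|Y-Y'|+\delta).
\]
By (B1), the BSDE with zero terminal value and a given generator process $g$ has $\cS^\infty\times\bmo$ norm at most $K\sup_s\|\E_s\int_s^{t'}|g|du\|_\infty$. Hence the Picard map sends $\{\|Z\|_I\le2\eps\}$ into $\{\|Z\|_I\le\eps+K\eps^2\}$ and has Lipschitz constant $K\eps$ there. This proves (i), and the same estimate for a difference proves (ii). In (iii), the Picard map on $\cS^2\times\cH^2$ has Lipschitz constant $K\eps_0$ by (B3).
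\end{proof}

The next lemma applies to every solution, not only to small ones. This is what gives global uniqueness.

\begin{lemma}\label{L4}
In the setting of Lemma \ref{L1}, there are measures $Q_j=\cE(\ell_j1_I)_T\PP$ with $\|\ell_j\|_I\le K$ such that
\begin{equation}\label{mean}
|y(t)-\E^{Q_1}_ty(t')|\le K|I|^{1/2},\qquad|k(t)-\E_t^{Q_2}k(t')|\le K(|I|+\|a\|_I^2).
\end{equation}
Moreover,
\begin{equation}\label{energy}
\|a\|_I\le K\big([y(t')]_I+|I|^{1/2}\big),\qquad\|Z\|_I\le K\big([Y(t')]_I+|I|^{1/2}\big).
\end{equation}
The constants depend only on the quantities named in Lemma \ref{L1}.
\end{lemma}

\begin{proof}
Write $f_1=g_1+\ell_1\cdot a$, with $g_1=r+\Theta\cdot\theta$ and $\ell_1=\Theta+a/2$. By \eqref{f2}, $f_2=g_2+\ell_2\cdot b$, with $\ell_2=b/2-\Pi b-2\theta$ and $|g_2|\le K(1+|a|^2)$. Lemma \ref{L1}, (B1) and (B2) give
\[
\E_s^{Q_1}\Big(\int_s^{t'}|g_1|du\Big)^2\le K|I|,\qquad
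\E_s^{Q_2}\Big(\int_s^{t'}|g_2|du\Big)^2\le K(|I|+\|a\|_I^2)^2 .
\]
This proves \eqref{mean}. Next, $\E_s^{Q_1}\int_s^{t'}|a|^2du$ is the conditional $Q_1$-variance of $y(t')+\int_s^{t'}g_1du$. By $R_p$ and (B1), it is at most $K([y(t')]_I^2+|I|)$. Equivalence of the bmo norms gives the estimate for $a$. The same argument under $Q_2$, together with $\|a\|_I^2\le K\|a\|_I$, gives the estimate for $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For $\delta\le1$, the constants in Lemmas \ref{L1}, \ref{L3} and \ref{L4} are uniform over all solutions on intervals $[t,T]$. Fix $\eps$ small relative to them. Partition $[0,T]$ into intervals $I=[t,t']$ with $|I|\le\eps^2$ and $\|Z^0\|_I\le\eps$. The equation gives $[Y^0(t')]_I\le\eps+K\eps^2\le2\eps$.

Suppose the perturbed system has exactly one solution on $[t',T]$, and $\|Y(t')-Y^0(t')\|_\infty\le C\delta\le\eps$. Then $[Y(t')]_I\le3\eps$, and Lemma \ref{L3}(i) extends the solution to $I$. By \eqref{energy}, every extension has $\|Z\|_I\le K\eps$. So Lemma \ref{L3}(ii) shows that the extension is unique and that $\|Y(t)-Y^0(t)\|_\infty\le K(C+1)\delta$. The partition is finite, so the induction reaches time $0$ if $\delta$ is small enough.

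System \eqref{L} satisfies the hypotheses of Lemma \ref{L3}(iii) on each interval, with $\kappa=K(1+|Z|)$. Its free term is in $\cL^{2,1}$ by (B3). Hence it has exactly one solution, and Theorem \ref{T1} applies.
\end{proof}

The same proof gives unique solvability of both systems on a terminal interval $[t_0,T]$, if a regular solution is known only there. We now introduce factor markets.

\medskip
(H2) Let $dF=\mu(s,F)ds+\nu(s,F)dW$ be a finite-dimensional diffusion. The Borel functions $\mu,\nu$ are Lipschitz in the state, uniformly in $s$. Moreover $\mu(\cdot,0)$ and $\nu$ are bounded, and $\nu\nu^\top$ is uniformly positive definite. For some finite partition $0=t_0<t_1<\cdots$ of $[0,T]$,
\[
(r,\beta,\sigma)(s)=c_i\big(s,(F(t_1),\dots,F(t_i)),F(s)\big),\qquad s\in(t_i,t_{i+1}].
\]
The Borel functions $c_i(s,p,z)$ obey the bounds in (H0). They are uniformly continuous in $p$, uniformly in $(s,z)$.
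\medskip

No continuity in the current factor value $z$ is required. With a single interval, (H2) covers bounded Borel functions of a nondegenerate Ornstein--Uhlenbeck factor. With $F=W$, it covers uniformly continuous functions of finitely many past Brownian values.

\begin{theorem}\label{T4}
A market satisfying (H0) and (H2) is regular. Hence it has exactly one equilibrium, and so does every market satisfying (H0) that is uniformly close enough to it. If the $c_i$ are Lipschitz in $(p,z)$, uniformly in $s$, then the equilibrium of the unperturbed market is an everywhere equilibrium.
\end{theorem}

\begin{proof}
Let $F^{t,z}$ start from $z$ at time $t$. We use the standard estimates
\[
\Var F^{t,z}(t')\le K(t'-t),\qquad\|F^{t,z}-F^{t,z'}\|_{\cS^2}\le K|z-z'|.
\]
We also use that the laws of $F^{t,z}(t')$ and $F^{t,z'}(t')$ are within $K|z-z'|/\sqrt{t'-t}$ in total variation. This follows from the Bismut--Elworthy--Li formula \cite{EL} after mollifying the coefficients.

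Fix $i$ and a bounded, uniformly continuous function $\Psi(p,z)\in\R^2$ with $2\Psi_1\le\Psi_2$. Consider \eqref{R} on $[t,t_{i+1}]$ with coefficients $c_i(s,p,F^{t,z}(s))$ and terminal value $\Psi(p,F^{t,z}(t_{i+1}))$. Say that $s_0\in[t_i,t_{i+1}]$ is \emph{reached} if, for all $t\ge s_0$ and all $(p,z)$, there are solutions with two properties:
\begin{itemize}
\item they are measurable functions of $(p,z)$ and of the increments of $W$ after $t$;
\item they satisfy $Y(s)=U(s,p,F^{t,z}(s))$ for a single function $U=(U_1,U_2)$.
\end{itemize}
The time $t_{i+1}$ is reached. Let $\omega_j(\delta)$ be the supremum of $|U_j(t,p,z)-U_j(t,p,z')|$ over all such $U$, all $t,p$, and $|z-z'|\le\delta$. By Lemma \ref{L1}, $\omega_j$ is bounded.

\step1 We prove that $\omega_1(0+)=\omega_2(0+)=0$. Let $|z-z'|\le\delta$ and $t':=\min\{t+K_1\delta^2,t_{i+1}\}$. Choose $K_1$ so that, when $t'<t_{i+1}$, the laws $\varpi_z,\varpi_{z'}$ of the two factors at $t'$ have a common part of mass at least $1/2$. Let $\widetilde\varpi_z,\widetilde\varpi_{z'}$ be their laws under the respective measures $Q_1$. By \eqref{mean},
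\begin{equation}\label{osc}
|U_1(t,p,z)-U_1(t,p,z')|\le\Big|\int U_1(t',p,\cdot)\,d(\widetilde\varpi_z-\widetilde\varpi_{z'})\Big|+K\delta .
\end{equation}
Consider the ball of radius $N\delta$ about $\E F^{t,z}(t')$. By Chebyshev's inequality and $R_p$, both tilted laws give its complement mass at most $o_N$, where $o_N\to0$ as $N\to\infty$, uniformly in all other quantities.

Since $\E|\log(dQ_1/d\PP)|\le K$, Jensen's inequality gives $\int\log^-(d\widetilde\varpi_z/d\varpi_z)\,d\varpi_z\le K$. Thus, for a uniform $c>0$, this density is at least $4c$ outside a set of $\varpi_z$-measure at most $1/8$. The same holds for $z'$. So if $t'<t_{i+1}$, the tilted laws have a common part of mass at least $c$. Truncating $U_1(t',p,\cdot)$ at its infimum and supremum on the ball, we bound the integral in \eqref{osc} by
\[
(1-c)\,\omega_1(2N\delta)+Ko_N .
\]
If $t'=t_{i+1}$, it is bounded by $Ko_N$ plus the modulus of continuity of $\Psi$ at $2N\delta$. Letting $\delta\to0$ and then $N\to\infty$, we get $\omega_1(0+)\le(1-c)\omega_1(0+)$. Hence $\omega_1(0+)=0$.

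For $I=[t,t']$ with $t'$ reached, the Markov property and Chebyshev's inequality give
\begin{equation}\label{mod}
\big[U_j(t',p,F^{t,z}(t'))\big]_I\le\omega_j(|I|^{1/4})+K|I|^{1/4}.
\end{equation}
By \eqref{energy}, $\|a\|_I\to0$ uniformly as $|I|\to0$. The second estimate in \eqref{mean} now gives \eqref{osc} for $U_2$ and $Q_2$, with $K\delta$ replaced by a quantity that tends to zero with $\delta$. Repeating the argument yields $\omega_2(0+)=0$.

\step2 We show that $t_i$ is reached. By \eqref{mod} and Step 1, there is a fixed $\Delta>0$ such that Lemma \ref{L3}(i) applies on $[t,s_0]$, with terminal value $U(s_0,p,F^{t,z}(s_0))$, whenever $s_0$ is reached and $s_0-t\le\Delta$. The Picard iterates, and hence their limit, are measurable in $(p,z)$ and in the increments of $W$ after $t$. Continue this solution beyond $s_0$ by inserting $F^{t,z}(s_0)$ as the initial state, and define $U(t,p,z):=Y(t)$. The flow property and Lemma \ref{L3}(ii) give $Y(s)=U(s,p,F^{t,z}(s))$. So $\max\{s_0-\Delta,t_i\}$ is reached, and finitely many steps lead to $t_i$. By \eqref{energy} and \eqref{mod}, $\|Z\|_I\to0$ as $|I|\to0$, uniformly in $(t,p,z)$.

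\step3 Applying Lemma \ref{L3}(ii) on a fixed fine partition shows that $U$ is also uniformly continuous in $p$. Therefore $(p,z)\mapsto U(t_i,(p,z),z)$ can serve as $\Psi$ on the preceding interval. Start with $\Psi=0$ on the last interval, proceed backwards, and insert the observed factor values. This produces a regular solution on $[0,T]$, and Theorem \ref{T3} applies.

Finally, suppose $c_i$ and $\Psi$ are Lipschitz. The difference of the solutions for $(p,z)$ and $(p',z')$ solves a linear BSDE as in Lemma \ref{L3}(iii), with $\kappa=K(1+|Z|+|Z'|)$. Its free term is bounded by $K\kappa^2(|p-p'|+|F^{t,z}-F^{t,z'}|)$. Using (B3) and that lemma on a fixed fine partition, we find that $U$ is Lipschitz in $(p,z)$, uniformly in $t$. By induction this holds for every $i$. Thus $[Y(t')]_I\le K|I|^{1/2}$ for $I\subset[t_i,t_{i+1}]$, and \eqref{energy} gives $\|Z\|_I^2\le K|I|$. So \eqref{point} holds at every $t$.
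\end{proof}

\subsection{Closed-loop equilibrium investment strategies in mean-variance problems}

Take $l=h=0$. By Theorems \ref{T2}--\ref{T4}, the mean-variance problem has exactly one equilibrium if the market is complete, if $r$ is deterministic, or if (H2) holds. In the last two cases this persists under uniformly small perturbations. The strategy is
\begin{equation}\label{strategy}
\pi=(\sigma\sigma^\top)^{-1}\sigma\big[\Theta(X+\chi)-\eta+n\lambda\alpha\big].
\end{equation}

We now show that (H0) alone is not enough. In the rest of this subsection $d=2$, $d_0=1$, $\sigma=(1,0)$ and $\beta=0$. So $\theta=0$, and only $W^1$ is traded.

\begin{theorem}\label{T5}
Let $T=3$ and
\[
r(t)=1_{(2,3]}(t)\,1_{\{W^1(1)>0\}}\Big[27+\log\Big(1+\tfrac1{11}\operatorname{sgn}\big(W^2(2)-W^2(1)\big)\Big)\Big].
\]
For every $\gamma\ge0$, the mean-variance problem has at least three distinct everywhere equilibria.
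\end{theorem}

This market satisfies (H2) with $F=W$, except for continuity in the past values. That requirement therefore cannot be dropped from Theorem \ref{T4}.

\begin{theorem}\label{T6}
Let $T=4$. There is a bounded interest rate $r$ such that, for every $\gamma>0$, the mean-variance problem has no equilibrium in the sense of Definition \ref{D2}.
\end{theorem}

Adding a constant to $r$ only multiplies $m,q,\chi$ by deterministic factors, so both rates can be made positive. The proofs concatenate three kinds of explicit solutions.

\smallskip
\emph{(a) Accrual.} Let $r=\log R$ on $(T-1,T]$, where $\log R$ is bounded and $\cF_{T-1}$-measurable. On this interval $m(t)=R^{T-t}$, $q=m^2$, $\chi=0$ and $\lambda=\gamma/2$ solve both systems. Before time $T-1$ we always take $r=0$.

\smallskip
\emph{(b) Untraded moves.} Let $(m,q)$ be a martingale driven by $W^2$, with values in a compact subset of $\{m>0,\ q\ge m^2\}$. It solves \eqref{R} with $\Theta=\alpha=0$. System \eqref{L} then says that $q\chi$ and $\lambda+m\chi$ are martingales.

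\smallskip
\emph{(c) Traded moves.} For $c>0$, let $V(y)$ and $w(y)$, $y\ge0$, solve
\begin{equation}\label{ode}
V'=w-V,\qquad w'=-\frac{2Vw}{1+V},\qquad V(0)=0,\quad w(0)=c .
\end{equation}
Then $w$ is positive and decreasing. With $D:=(1+V)^2/w$, we have
\begin{equation}\label{odefacts}
0\le V(y)=\int_0^ye^{z-y}w(z)dz\le c,\qquad D'=2(1+V).
\end{equation}
Put
\[
\Gamma(y):=\big(e^y,\ e^{2y}(1+V(y))\big),\qquad S(y):=\int_0^y\frac{e^{-z}}{D(z)}dz .
\]
Suppose $y(\cdot)\ge0$ is bounded and $S(y(\cdot))$ is a martingale driven by $W^1$. We claim that $(m,q)=\Gamma(y)$ solves \eqref{R}. Indeed $a\in\bmo$, and
\[
dy=\Big(\frac12+\frac w{1+V}\Big)|a|^2dt+a\cdot dW,\qquad b=\Big(2+\frac{V'}{1+V}\Big)a,\qquad\Theta=-\Big(1+\frac w{1+V}\Big)a .
\]
This is the first equation of \eqref{R}. Given it, the second is equivalent to the equation for $\rho=1/(1+V)$ in \eqref{nrho}. That equation follows from
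\[
\tfrac12\rho''+\Big(\frac12+\frac w{1+V}\Big)\rho'=\frac{V^2}{(1+V)^3}=\rho(1-\rho)^2,
\]
which one checks from \eqref{ode} and $\rho'=(V-w)/(1+V)^2$.

On a traded move ending at time $s'$, with bounded terminal data, \eqref{L} is solved by
\begin{equation}\label{traded}
\lambda(t)=\E_t\big[e^{A(s')-A(t)}\lambda(s')\big],\qquad
\chi(t)=\E_t\Big[\chi(s')+\int_t^{s'}\rho n\lambda\,d\langle y\rangle\Big],
\end{equation}
with $A$ as in \eqref{A}. These processes are bounded, because $ne^A$ is a martingale by \eqref{nrho} and (B2), and $a\in\bmo$. It\^o's formula for their squares shows that $\eta,\zeta\in\cH^2$.

\begin{proof}[Proof of Theorem \ref{T5}]
\emph{Step 1.} We show that $V(27)=1/121$ for three values of $c$. Since $w\ge ce^{-2y}$, \eqref{odefacts} gives
\[
c(e^{-y}-e^{-2y})\le V(y)\le c .
\]
So $V(27)$, which is continuous in $c$, tends to $0$ as $c\to0$ and to $\infty$ as $c\to\infty$.

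For $c=1$ we have $D(y)\le1+4y$. Hence $w\ge1/109$ on $[0,27]$, and
\[
V(27)\ge(1-e^{-27})/109>1/121 .
\]

Now let $c=2000$. For $y\ge1$,
\[
D(y)\ge2\int_0^1V\,dz\ge c(1-e^{-1})^2\ge c/3 .
\]
Wherever $V\ge1$ we have $(V+2w)'\le-\frac12(V+2w)$. Since $V+2w\le3c$ and $3ce^{-9}<1$, there is $y_1\in[1,19]$ with $V(y_1)\le1$. Beyond $y_1$ we have $w\le4/D(y_1)\le12/c$. Therefore
\[
V(27)\le e^{-8}+0.006<1/121 .
\]
The three values of $c$ lie in $(0,1)$, $(1,2000)$ and $(2000,\infty)$.

\step2 Let $R:=\exp\int_2^3r\,dt$. Use (a) on $[2,3]$, and (b) with $(m,q)=\E_\cdot(R,R^2)$ on $[1,2]$. For each of the three values of $c$, the point $(m,q)(1)$ equals $\Gamma(27)$ if $W^1(1)>0$, and $\Gamma(0)$ otherwise. On $[0,1]$ use (c) with
\[
S(y(t))=S(27)\,\PP\big(W^1(1)>0\,|\,\cF_t\big).
\]
This gives three solutions of \eqref{R}. They are distinct, because the three curves have different slopes $V'(0)=c$, and $y(t)$ has support $[0,27]$ for $0<t<1$.

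For each of them, \eqref{L} is solved by $(\chi,\lambda)=(0,\gamma/2)$ on $[1,3]$ and by \eqref{traded} on $[0,1]$. Finally, $|\alpha(t)|\le K(1-t)^{-1/2}$ for $t<1$, and $\alpha=0$ afterwards. So \eqref{point} holds at every $t$, and Theorem \ref{T1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
We construct a closed circuit for $(m,q)$, each round of which at least doubles $\chi$. The market then runs a random number of rounds.

\step1 We define the market. Take $c=1/4$ in \eqref{ode}. By \eqref{odefacts}, $V\le1/4$ and $4+2y\le D\le4+3y$. Hence $w\asymp V\asymp1/y$ for $y\ge1$. Here $\asymp$ and $\gtrsim$ involve absolute positive constants. Let $L$ be large and $L_0:=L-L^{-1/2}$. On the line
\[
(m,q)=(1-\vartheta)\Gamma(L)+\vartheta\Gamma(L_0)
\]
we have
\[
q-m^2=(1-\vartheta)e^{2L}V(L)+\vartheta e^{2L_0}V(L_0)+\vartheta(1-\vartheta)(e^L-e^{L_0})^2 .
\]
Each of $e^{2L}V(L)$, $e^{2L_0}V(L_0)$ and $(e^L-e^{L_0})^2$ is $\asymp e^{2L}/L$. So there is $\kappa\in(0,1)$, independent of large $L$, such that $0\le q-m^2\le m^2/4$ for $\vartheta\in[-\kappa,1]$.

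A \emph{round} consists of three moves, each in its own time slot $[s,s']$. The martingale coordinate of a move is $S(y)$ or $\vartheta$. It has the increments of $\sqrt{N/(s'-s)}\,W^1$ or $\sqrt{N/(s'-s)}\,W^2$, respectively, until it is stopped. The number $N$ is chosen below.
\begin{enumerate}
\item A traded move from $y=L_0$, stopped on leaving $(0,L+1)$. Its target is $L+1$.
\item A traded move from $y=L+1$, stopped on leaving $(L,L+2)$. Its target is $L$.
\item An untraded move along the line from $\vartheta=0$, stopped on leaving $(-\kappa,1)$. Its target is $\vartheta=1$, which is the point $\Gamma(L_0)$.
\end{enumerate}
A move \emph{succeeds} if it reaches its target within its slot. By Brownian scaling, the probabilities and expectations below do not depend on the slot lengths.

Let $\mathcal N$ be a function of $W(1)$ with $\PP(\mathcal N=j)=2^{-j}$ for $j\ge1$. Divide $[1,2]$ into $3\mathcal N$ equal slots. Start at $(m,q)(1)=\Gamma(L_0)$ and run $\mathcal N$ rounds. If a move fails, freeze $(m,q)$ from the end of its slot until time $2$. Then $V_2:=q(2)/m(2)^2-1$ lies in $[0,1/4]$.

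Let $\psi$ be $\sin(W^2(3)-W^2(2))$ normalized to have variance one, so that $|\psi|<1.6$. Define
\[
R:=m(2)\big(1+\sqrt{V_2}\,\psi\big),\qquad r:=1_{(3,4]}\log R .
\]
This rate is bounded. Continue by $(m,q)=\E_\cdot(R,R^2)$ on $[2,3]$ and by (a) on $[3,4]$.

On $[1,4]\times\{\mathcal N=j\}$ we have constructed a solution of \eqref{R} with bounded $Z$. Apply Theorem \ref{T3} on $[1,4]$ to the market with rate $r1_{\{\mathcal N=j\}}$, extending solutions of \eqref{R} by zero off this event. It shows that any solution of \eqref{R} and \eqref{L} in the original market agrees on $[1,4]\times\{\mathcal N=j\}$ with the one obtained from (a), (b) and \eqref{traded}.

\step2 We estimate the effect of one round on this solution. At time $2$, and after any failed move, $\chi=0$ and $\lambda=\gamma/2$. For move 3, (b) gives
\begin{equation}\label{untraded}
\chi(s)=\frac{\E_s[q(s')\chi(s')]}{q(s)},\qquad
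\lambda(s)=\E_s\lambda(s')+\E_s\big[(n(s')-n(s))q(s')\chi(s')\big].
\end{equation}
Along $\Gamma$ we have $dn/dy=-e^{-y}(1+w)/(1+V)^2$. So on success $n(s')-n(s)\asymp L^{-1/2}e^{-L}$ is positive, and on failure $\chi(s')=0$. Backward induction with \eqref{traded} and \eqref{untraded} shows that $\chi,\lambda\ge0$ at all slot endpoints.

On $\{\mathcal N=j\}$, if all earlier moves have succeeded, the values of $\chi$ and $\lambda$ at the start of a move are constants. Let $x_i$ be the value of $\chi$ at the start of a round when $i$ rounds remain, so $x_0=0$. Let $\lambda_2,\lambda_3$ be the values of $\lambda$ at the start of moves 2 and 3 of that round. Let $p_2,p_3$ be the success probabilities of these moves, and put
\[
G:=\E\Big[1_{\{\text{success}\}}\int\rho n\,d\langle y\rangle\Big],
\]
computed for move 1. Dropping nonnegative terms in \eqref{untraded} and \eqref{traded}, we get
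\begin{equation}\label{chain}
\lambda_3\gtrsim p_3L^{-1/2}e^Lx_{i-1},\qquad\lambda_2\ge p_2\lambda_3,\qquad x_i\ge G\lambda_2 .
\end{equation}
The last inequality uses $\lambda(t)\ge\lambda_2\,\PP(\text{success}\,|\,\cF_t)$ during move 1.

Now let $N\to\infty$. Since $S'(y)\asymp e^{-y}/y$ for $y\ge1$,
\[
p_3\uparrow\frac\kappa{1+\kappa},\qquad p_2\uparrow\frac{S(L+2)-S(L+1)}{S(L+2)-S(L)}\gtrsim1 .
\]
Put $\ell:=S(L+1)$. Brownian motion on $(0,\ell)$ started at $z_0$ has Green function $2z(\ell-z_0)/\ell$ for $z\le z_0$. From $z$ it exits at $\ell$ with probability $z/\ell$. Also $\rho n/S'=1/w$, and $S$ is bounded. By monotone convergence,
\[
\lim_{N\to\infty}G\ \ge\ 2\big(\ell-S(L_0)\big)\int_1^{L_0}\Big(\frac{S(y)}\ell\Big)^2\frac{dy}{w(y)}\ \gtrsim\ \frac{e^{-L}}L\,L^2=Le^{-L}.
\]
So for $N$ large, depending on $L$, \eqref{chain} gives $x_i\gtrsim\sqrt L\,x_{i-1}$. Fix $L$ and then $N$ so that $x_i\ge2x_{i-1}$ for all $i$.

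\step3 In the last round $\lambda_3=\E\lambda(s')>0$, so $x_1>0$. If an equilibrium existed, Theorem \ref{T1} and Step 1 would give a process $\chi\in\cS^2$ with $\chi(1)=x_j\ge2^{j-1}x_1$ on $\{\mathcal N=j\}$. Then $\E\chi(1)=\infty$, a contradiction.
\end{proof}

\subsection{Closed-loop equilibrium hedging strategies in variance hedging problems}

For a claim $\xi$, replace $\chi$ by $\chi-\E_\cdot\xi$ and $\eta$ by $\eta+h$. System \eqref{L} becomes the same system with $l=h=0$ and terminal values
\begin{equation}\label{hedge}
\chi(T)=-\xi,\qquad\lambda(T)=0 .
\end{equation}
In terms of the hedger's wealth $X$, the strategy is again \eqref{strategy}.

\begin{theorem}\label{T7}
Suppose (H0) holds and $\E\xi^2<\infty$. The variance hedging problem has an equilibrium under (H1). It has exactly one if the market is complete, if $r$ is deterministic, or if (H2) holds. In the last two cases this persists under uniformly small perturbations of the market. In the market of Theorem \ref{T6}, there is a bounded claim for which no equilibrium exists.
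\end{theorem}

\begin{proof}
The positive assertions follow from Theorems \ref{T2}--\ref{T4}. For the last one, take $\xi:=\psi-\sqrt{V_2}$. Then $\E_2[R\xi]=0$ and $\E_2\xi=-\sqrt{V_2}$. Solving \eqref{L} with \eqref{hedge} on $[3,4]$ gives $\chi(3)=-\xi/R$ and $\lambda(3)=0$. By (b),
\[
\chi(2)=0,\qquad\lambda(2)=\sqrt{V_2}.
\]
Steps 2 and 3 of the preceding proof use only that $\chi(2)=0$ and that $\lambda(2)$ is a bounded nonnegative function of $(m,q)(2)$ which is positive at $\Gamma(L_0)$. They therefore apply here and give the same contradiction.
\end{proof}

\section{Concluding remark}

Among mean-square stable affine feedbacks, and with the equilibrium inequality required at almost every time, (H0) gives existence and uniqueness in complete markets and gives neither in incomplete ones. The factor structure (H2) restores both.

We have not settled three questions. The first is whether bounded Malliavin derivatives, as assumed in \cite{W}, suffice in every incomplete market; our counterexamples do not satisfy that assumption. The second is whether (H1) alone implies uniqueness. The third concerns feedbacks outside Definition \ref{D1}, including nonlinear ones, to which our uniqueness and non-existence statements do not apply.

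\end{document}
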